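# Cross-Validation Bandwidth Choice for Kernel Density Estimates When the Biased Samples Do Not Overlap

Claude

*Autonomous unpublished manuscript*

This paper asks how much overlap $s$ biased samples need if a density estimate is to match the integrated squared error of an oracle who knows the normalizing constants and the best bandwidth. We consider known bounded weights on $[0,1]^d$ whose sum is bounded away from zero, a kernel of order $r$, error measured in the interior, and positive $\alpha$-Hölder densities whose leading bias term does not vanish. The answer depends on an explicit function $\omega(t)$, the contact between the samples at distance $t$. If $\omega(t)/t^{\alpha d/r}\to\infty$, a cross-validated kernel estimate matches the oracle in probability. Otherwise every estimate fails to do so at some fixed density. The condition holds for all such weights, including disjoint strata of any shape, if and only if $\alpha d>r$. We also give a series test for an almost surely bounded error ratio, and the minimax rate for the normalizing constants of a disconnected design.

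*AMS subject classifications:* primary 62G07; secondary 62C20.

*Key words and phrases:* biased sampling model, graph connectedness, stratified samples, cross-validation, asymptotic optimality.

## 1. INTRODUCTION

Let $f$ be an unknown density on $\mathbf S=[0,1]^d$, and let $w_1,\dots,w_s$ be known weight functions. The data are $s$ independent samples, the $i$th consisting of $n_i$ independent observations with density

$$g_i=w_if/W_i,\qquad W_i=\int w_if. \tag{1}$$

Vardi (1985) and Gill, Vardi, and Wellner (1988) estimated the constants $W_i$ and the underlying distribution by nonparametric maximum likelihood. Their theory rests on *graph connectedness*: the samples cannot be divided into two groups that live on disjoint sets. Under this condition, Wu (1997) compared the kernel smoothing of Vardi's estimate with a pseudo-estimate that uses the true $W_i$. He then studied the optimality of cross-validation in the sense of Hall (1983) and Stone (1984).

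Connectedness is necessary for identifying an arbitrary distribution. Wu, however, also assumes that $f$ is Hölder continuous, and this changes matters. A wrong choice of the masses of two adjacent strata produces a jump along their common boundary, so a positive continuous density is identified without any overlap. Is connectedness then needed for an optimal bandwidth choice? If not, what takes its place?

For the class of densities described in Section 2, Theorem 4.1 gives a necessary and sufficient condition for matching the pseudo-estimate at its best bandwidth. The condition links the geometry of the strata, the smoothness, the dimension and the order of the kernel. For example, take a second order kernel and Lipschitz densities in this class. When $d\ge3$, any fixed finite partition of the cube into sets of positive measure may be sampled stratum by stratum, and not knowing the stratum probabilities costs nothing to first order. When $d\le2$, no estimate achieves this even for two half cubes.

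For one biased sample, kernel estimates, sharp minimax risks and bandwidth selectors were studied by Jones (1991), Efromovich (2004), and Borrajo, González-Manteiga, and Martínez-Miranda (2017), respectively. There the question of overlap does not arise. Kleinberg, Saberi, Tan, and Velegkas (2026) treat several conditional samples on a finite domain, where connectedness remains necessary. Comparing density estimates on the two sides of a cutoff is the idea of McCrary's (2008) test. Nonoverlapping biased samples are also used in molecular simulation (Xi, Marks, Fialoke, and Patel, 2018).

The closest rate results we know are those of Chen and Gao (2025), who obtain the minimax rate $n^{-\alpha/(2\alpha+1)}$ for integrals over smooth hypersurfaces. This is also our rate for the $W_i$ when the strata have smooth boundaries. Theorem 3.1 gives the rate for arbitrary measurable strata and shows that smooth boundaries are the worst case. Rates alone do not settle our question, since the oracle's error depends on the individual density.

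Section 2 constructs the estimate and Section 3 studies its risks. Section 4 contains the main theorems, and Section 5 applies them to stratified samples. The proofs are in Section 6.

## 2. KERNEL SMOOTHING WITHOUT CONNECTEDNESS

The number $s\ge2$ is fixed, and the following conditions hold throughout.

**C1:** The $w_i$ are nonnegative and measurable, $\int w_i>0$, and $c_0\le\sum_iw_i\le1$ on $\mathbf S$ for some $c_0>0$.

**C2:** The samples are initial segments of $s$ independent i.i.d. sequences. The sizes $n_i$ are nonrandom and nondecreasing in $n=\sum n_i$, and $\lambda_{ni}=n_i/n\to\lambda_i>0$.

**C3:** (a) The kernel $K$ is Hölder continuous, has compact support, integrates to one, and has order $r\ge1$. That is, its moments of degrees $1,\dots,r-1$ vanish, and

$$L=\sum_{|\mathbf j|=r}\frac1{\mathbf j!}\Big(\int u^{\mathbf j}K(u)\,du\Big)\partial^{\mathbf j}$$

is not the zero operator.

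(b) The function $\pi\ge0$ is bounded and measurable, has compact support in the interior of $\mathbf S$, and is bounded away from zero on an open ball $B$.

(c) The bandwidths range over $H_n=\{h:n^{-1+\varepsilon}\le h^d\le n^{-\varepsilon}\}$, where $0<\varepsilon<\min(d,2r)/(2r+d)$.

Write $\|g\|^2=\int g^2\pi$ and $\mathrm{ISE}(\tilde f)=\|\tilde f-f\|^2$. Fix $\alpha>0$, and let $m$ be the largest integer smaller than $\alpha$. The Hölder norm $\|f\|_\alpha$ is the sum of the supremum norms of the derivatives of order at most $m$ and the $(\alpha-m)$-Hölder constants of those of order $m$. Thus $\alpha=1$ means Lipschitz.

Let $\mathcal F_\alpha$ be the set of strictly positive densities on $\mathbf S$ such that $\|f\|_\alpha<\infty$ and the distribution $Lf$ is not zero on $B$. For a radial second order kernel, the last requirement excludes only the densities that are harmonic on $B$. It plays the role of the usual assumption $\int(\nabla^2f)^2\pi>0$.

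Denote the pooled observations by $X_1,\dots,X_n$, and put $K_h=h^{-d}K(\cdot/h)$. For $v\in(0,\infty)^s$ define

$$\xi_v=\Big(\sum_i\frac{\lambda_{ni}w_i}{v_i}\Big)^{-1},\qquad \hat f_{v,h}(x)=\frac1n\sum_{k=1}^n\xi_v(X_k)K_h(x-X_k). \tag{2}$$

Taking $v=W=(W_1,\dots,W_s)$ gives Wu's pseudo-estimate. Our benchmark is

$$\mathrm{ISE}_n^*=\inf_{h\in H_n}\mathrm{ISE}(\hat f_{W,h}).$$

To measure contact, let $\mathbf T=\{2^{-k}:k\ge1\}$. For $t\in\mathbf T$, let $\mathcal Q_t$ be the family of cubes in $\mathbf S$ of the form $t(z+[0,2]^d)$, $z\in\mathbf Z^d$. These cubes cover $\mathbf S$, and almost every point lies in at most $2^d$ of them. A *cut* is a nonempty proper subset $I$ of $\{1,\dots,s\}$. Put $w_I=\sum_{i\in I}w_i$ and $w_I(Q)=\int_Qw_I$, and define the *contact function* $\omega$ by

$$\omega_I(t)=\sum_{Q\in\mathcal Q_t}\min\{w_I(Q),w_{I^c}(Q)\},\qquad \omega(t)=\min_I\omega_I(t). \tag{3}$$

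Call a cut *separating* if $\min(w_I,w_{I^c})=0$ almost everywhere. Graph connectedness says that no cut is separating.

**PROPOSITION 2.1.** *If $I$ is separating, then $\omega_I(t)\to0$ as $t\to0$. Otherwise $\inf_t\omega_I(t)>0$. In all cases there is $c>0$ such that $\omega(t)\ge ct$ for all $t\in\mathbf T$.*

We now estimate $W$ at a given scale $t$. For $Q\in\mathcal Q_t$, let $j(Q)$ be the first index maximizing $w_j(Q)$. Let $q_{Q,i}$ be the unique polynomial of degree at most $m$ such that

$$\int_QP\,q_{Q,i}\,w_{j(Q)}=\int_QP\,w_i\quad\text{for all polynomials $P$ of degree at most $m$.} \tag{4}$$

For $i\ne j$, put

$$a_j=\sum_{Q:\,j(Q)=j}1_Q,\qquad b_{ij}=\sum_{Q:\,j(Q)=j}q_{Q,i}1_Q,\qquad \omega_{ij}=\int a_jw_i.$$

For each cut $I$, the sum of $\omega_{ij}$ over the ordered pairs with exactly one index in $I$ is at least $\omega_I(t)$. Hence the pairs with $\omega_{ij}\ge\omega(t)/s^2$ form a connected graph. Choose $s-1$ such pairs forming a spanning tree.

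Let $G_i(a)$ and $\hat G_i(a)$ be the true and empirical means of a function $a$ in the $i$th sample. Define $\hat V$ by $\hat V_s=1$ and

$$\hat V_i/\hat V_j=\hat G_j(b_{ij})/\hat G_i(a_j)\quad\text{for the pairs $(i,j)$ in the tree.} \tag{5}$$

If one of these ratios is undefined or not positive, set $\hat V=(1,\dots,1)$. Finally, normalize as in Vardi's estimate:

$$\hat W_{n,t}=\hat V/\hat D,\qquad \hat D=n^{-1}\sum_k\xi_{\hat V}(X_k). \tag{6}$$

For two half intervals and $\alpha\le1$, (5) compares the proportions of the two samples that fall within distance $t$ of the common endpoint.

## 3. ASYMPTOTIC RISKS

We measure the error in the constants by

$$\Delta(v)=\min\{1,\max_i|\log(v_i/W_i)|\}.$$

For $M>1$, let $\mathcal G_\alpha(M)$ be the set of densities with $\|f\|_\alpha\le M$ and $f\ge1/M$.

**THEOREM 3.1.** *Suppose that C1 and C2 hold and that graph connectedness fails. Then, as $n\to\infty$,*

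$$\inf_{\tilde W}\sup_{f\in\mathcal G_\alpha(M)}E_f\Delta(\tilde W)^2\asymp\rho_n^2:=\min_{t\in\mathbf T}\Big\{t^{2\alpha}+\frac1{n\omega(t)}\Big\},$$

*where the infimum is over all estimates. The rate is attained by $\hat W_{n,t}$ at a minimizing $t$.*

By Proposition 2.1, $\rho_n$ is then of larger order than $n^{-1/2}$, but is always $O(n^{-\alpha/(2\alpha+1)})$. It has to be compared with

$$e_n=n^{-r/(2r+d)},\qquad\text{for which }\ ne_n^2=e_n^{-d/r}.$$

**LEMMA 3.1.** *If $f\in\mathcal F_\alpha$, there is a constant $c>0$ such that, with probability one, $\mathrm{ISE}^*_n\ge ce_n^2$ for all large $n$. If moreover $f\in C^\infty(\mathbf S)$, there is a constant $C$ such that, with probability one, $\mathrm{ISE}_n^*\le Ce_n^2$ for all large $n$.*

## 4. CROSS-VALIDATION BANDWIDTH SELECTION

Define

$$\mathrm{CV}(v,h)=\|\hat f_{v,h}\|^2-\frac2{n^2}\sum_{k\ne l}\xi_v(X_k)\xi_v(X_l)\pi(X_k)K_h(X_k-X_l), \tag{7}$$

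and let $h(v)$ be its smallest minimizer over $H_n$. Given scales $t_n\in\mathbf T$, our estimate is

$$\hat f_n=\hat f_{v,h(v)}\quad\text{with }v=\hat W_{n,t_n}. \tag{8}$$

The next bound holds for all $v$ simultaneously, so the same data may be used for the constants and the bandwidth.

**PROPOSITION 4.1.** *Let $f$ be positive and continuous on $\mathbf S$. For large $n$, with probability at least $1-Cn^{-2}$, every $v$ with $\Delta(v)<1$ satisfies*

$$\Big|\mathrm{ISE}(\hat f_{v,h(v)})^{1/2}-(\mathrm{ISE}_n^*)^{1/2}\Big|\le C\big\{n^{-\varepsilon/3}(\mathrm{ISE}_n^*)^{1/2}+\Delta(v)\big\}. \tag{9}$$

*The same holds with $\inf_{h\in H_n}\mathrm{ISE}(\hat f_{v,h})$ in place of $\mathrm{ISE}(\hat f_{v,h(v)})$.*

The main results are stated in terms of

$$\Lambda(t)=\omega(t)/t^{\alpha d/r}.$$

**THEOREM 4.1.** *Under C1 through C3, the following are equivalent.*

(i) *$\Lambda(t)\to\infty$ as $t\to0$ in $\mathbf T$.*

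(ii) *There are nonrandom scales $t_n$ such that, for every $f\in\mathcal F_\alpha$, the estimate (8) satisfies*

$$\mathrm{ISE}(\hat f_n)/\mathrm{ISE}_n^*\to1\quad\text{in probability.} \tag{10}$$

(iii) *There is a sequence of estimates $\tilde f_n$, of any form, such that for every $f\in\mathcal F_\alpha$ there is a constant $C_f$ with $P_f\{\mathrm{ISE}(\tilde f_n)>C_f\,\mathrm{ISE}_n^*\}\to0$.*

Thus either cross-validation attains the factor one, or no method attains any constant factor at every density. Almost sure statements need slightly more contact.

**THEOREM 4.2.** *Assume C1 through C3, and put $\Sigma(\theta)=\sum_{t\in\mathbf T}e^{-\theta\Lambda(t)}$.*

(a) *There are estimates $\tilde f_n$ and finite constants $C_f$ such that, for every $f\in\mathcal F_\alpha$,*

$$\limsup_n\mathrm{ISE}(\tilde f_n)/\mathrm{ISE}_n^*\le C_f\quad\text{with probability one,} \tag{11}$$

*if and only if $\Sigma(\theta)<\infty$ for some $\theta>0$.*

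(b) *If $\Sigma(\theta)<\infty$ for every $\theta>0$, there are nonrandom scales $t_n$ for which the convergence in (10) holds with probability one for every $f\in\mathcal F_\alpha$.*

**COROLLARY 4.1.** *If $\alpha d>r$ and $t_n\asymp n^{-d/(2r+d)}\log^2n$, the convergence in (10) holds with probability one for all weights satisfying C1 and all $f\in\mathcal F_\alpha$. If $\alpha d\le r$, statement* (iii) *fails for the two weights $1_{[x_1\le1/2]}$ and $1_{[x_1>1/2]}$.*

*Remark 4.1.* In the positive results (10), the proofs give $\Delta(\hat W_{n,t_n})=o(e_n)$. By Proposition 4.1, the denominator may then be replaced by the best error of (2) at $v=\hat W_{n,t_n}$, which is the form of optimality considered by Wu. The impossibility statements concern the benchmark $\mathrm{ISE}_n^*$.

*Remark 4.2.* Wu's criterion weights a left-out observation from sample $i$ by an estimate of $W_i/w_i$. With the true constants, such an average of a function $\varphi$ has mean $\int\varphi f\sum_i\lambda_{ni}1_{[w_i>0]}$. For stratified samples this differs from $\int\varphi f$, which is why (7) uses the pooled weight $\xi_v$ in both places.

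*Remark 4.3.* The scales $t_n$ depend on the weights and on $\alpha,d,r$, but not on $f$. Since the classes $\mathcal F_\alpha$ are nested, a lower bound on the smoothness satisfying (i) is enough. If $\Sigma(\theta)$ is finite for some but not all $\theta$, both (10) and (11) are attainable. We do not determine whether an almost sure limit of one is attainable in that case.

## 5. STRATIFIED SAMPLES AND COMPARISON WITH MINIMAX RATES

### 5.1. *Smooth and Rough Strata*

Let $w_1=1_A$ and $w_2=1-1_A$, where $0<|A|<1$. If the strata meet along finitely many Lipschitz hypersurfaces, only $O(t^{1-d})$ cubes contribute to (3). Then $\omega(t)\asymp t$, and optimality is possible exactly when $\alpha d>r$.

Rougher boundaries help. Divide the first coordinate axis of $\mathbf S$ into consecutive intervals of lengths $l_1\ge l_2\ge\cdots$. Let $A$ consist of the points whose first coordinate lies in the left half of one of them. Then

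$$\omega(t)\asymp\sum_j\min(l_j,t). \tag{12}$$

It suffices to check this for $d=1$. The intervals of length $\min(l_j,t)$ centered at the midpoints are disjoint. Each lies in a member of $\mathcal Q_t$ and is split equally between the strata, which gives the lower bound. Conversely, a contributing member of $\mathcal Q_t$ either lies in the closure of the union of the intervals with $l_j\le t$, or contains an endpoint or midpoint of an interval with $l_j>t$. This gives the upper bound.

Suppose that $\gamma=\alpha d/r<1$, and let $\ell$ be slowly varying at zero. For each small $u\in\mathbf T$, use $\lceil u^{\gamma-1}\ell(u)\rceil$ intervals of length proportional to $u$. Then (12) gives $\Lambda(t)\asymp\ell(t)$, and all of the following cases occur.

| $\ell(t)$ | Ratio tends to one in probability | Almost sure behavior |
|---|---|---|
| $1$ | impossible | (11) is impossible |
| $\log\log\log(1/t)$ | attained | (11) is impossible |
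| $\log\log(1/t)$ | attained | (11) is attained |
| $\log(1/t)$ | attained | ratio tends to one |

In particular, optimality in probability and optimality with probability one are different properties of a sampling design.

### 5.2. *Comparison with Minimax Rates*

Suppose that $\alpha\le r$ and $n^{-1/(2\alpha+d)}\in H_n$. Take $t_n\asymp n^{-1/(2\alpha+1)}$. Lemma 6.1 below and (9) give

$$\mathrm{ISE}(\hat f_n)=O_P\big(n^{-2\alpha/(2\alpha+d)}+n^{-2\alpha/(2\alpha+1)}\big)=O_P\big(n^{-2\alpha/(2\alpha+d)}\big)$$

for all weights satisfying C1. This is the usual rate for direct samples, so it does not reveal the obstruction in Theorem 4.1. The obstruction comes from densities that change in a very thin layer between the strata. The oracle hardly notices such a layer, whereas the statistician is misled about the mass of a whole stratum.

## 6. PROOFS

Throughout, $n$ is large and functions on $\mathbf S$ are extended by zero. The constants $c,C$ may depend on $\alpha$, on the objects in C1 through C3, and on the fixed density under discussion.

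*Proof of Proposition 2.1.* Since the cubes cover $\mathbf S$, we have $\omega_I(t)\ge\int\min(w_I,w_{I^c})$. This handles nonseparating cuts.

If $I$ is separating, put $A=\{w_I>0\}$. Then $0<|A|<1$ and, by C1,

$$\omega_I(t)\asymp\sum_{Q\in\mathcal Q_t}\min(|Q\cap A|,|Q\setminus A|). \tag{13}$$

Each term is at most $\int_Q|1_A-y|$ for any number $y$. Take $y$ to be a value on $Q$ of a continuous function $\varphi$. The upper limit of the sum is then at most $2^d\int|1_A-\varphi|$, which can be made arbitrarily small.

For the last assertion, fix any cut $I$ and put $p=w_I/\sum_iw_i$, so that $\bar p=\int p\in(0,1)$. Divide $\mathbf S$ into cells $z$ of side $t$, and let $p_z$ be the average of $p$ on $z$. Put

$$D(z,z')=p_z(1-p_{z'})+p_{z'}(1-p_z).$$

This is the probability that two independent Bernoulli variables differ, so it satisfies the triangle inequality. If $z,z'\subset Q\in\mathcal Q_t$, then $t^dD(z,z')\le C\min\{w_I(Q),w_{I^c}(Q)\}$.

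Choose $z,z'$ independently and uniformly, and pass from $z$ to $z'$ by changing one coordinate at a time. The two cells in the $j$th step lie in a common row, uniformly distributed over the $t^{1-d}$ rows in direction $j$. Their $D$ is at most twice the sum of $D$ over the neighboring pairs in that row; the factor two covers the case of equal cells. Every neighboring pair lies in some $Q$, so

$$2\bar p(1-\bar p)=ED(z,z')\le2t^{d-1}\sum_{\text{neighbors}}D\le C\omega_I(t)/t.\qquad∎$$

Put $\zeta_n=n^{-1}\sum_k\xi_W(X_k)-1$. Since $\xi_W\sum_i\lambda_{ni}g_i=f$, we have $E\zeta_n=0$. As $\xi_W$ is bounded, $E\zeta_n^2\le C/n$, and Hoeffding's inequality gives $\zeta_n=o(e_n)$ with probability one.

**LEMMA 6.1.** *Let $f\in\mathcal G_\alpha(M)$, $t\in\mathbf T$ and $x\ge1$, and let $N$ be large. With probability at least $1-Ce^{-x}$,*

$$\Delta(\hat W_{n,t})\le C\Big\{t^\alpha+\Big(\frac x{N\omega(t)}\Big)^{1/2}+|\zeta_n|\Big\}\quad\text{for all }n\ge N.$$

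*The constant depends on $f$ only through $M$.*

*Proof.* Every polynomial $P$ of degree at most $m$ satisfies

$$\sup_Q|P|^2\le C|Q|^{-1}\int_QP^2w_{j(Q)}. \tag{14}$$

Indeed, rescale $Q$ to the unit cube. The pairs $(P,w)$ with $\sup|P|=1$, $0\le w\le1$ and $\int w\ge c_0/s$ form a compact set, with the weak-star topology for $w$. On this set $\int P^2w$ is continuous and positive.

Taking $P=q_{Q,i}$ in (4) and (14) gives $\sup_Q|q_{Q,i}|\le Cw_i(Q)/|Q|$. Hence $a_j$ and $b_{ij}$ are bounded by $C$, and

$$G_i(a_j^2)+G_j(b_{ij}^2)\le C\omega_{ij},\qquad G_i(a_j)\ge c\,\omega_{ij}.$$

On each $Q$, $f$ is within $Ct^\alpha$ of a Taylor polynomial of degree at most $m$. By (4),

$$\Big|\int_Qf\,(q_{Q,i}w_{j(Q)}-w_i)\Big|\le Ct^\alpha w_i(Q).$$

Summing over the cubes with $j(Q)=j$ gives $|W_jG_j(b_{ij})-W_iG_i(a_j)|\le Ct^\alpha\omega_{ij}$.

Sample means form a reverse martingale. By Doob's inequality applied to their exponentials, Bernstein's bound at time $N$ also holds for the supremum over $n\ge N$. Thus, with probability at least $1-Ce^{-x}$, all the empirical means in (5) stay within $C\{(\omega_{ij}x/N)^{1/2}+x/N\}$ of their expectations.

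Put $y=t^\alpha+\{x/(N\omega(t))\}^{1/2}$. Since $\Delta\le1$, we may assume that $y$ is smaller than a suitable constant. On the tree, $\omega_{ij}\ge\omega(t)/s^2$. So the ratios (5) are positive, and $|\log(W_s\hat V_i/W_i)|\le Cy$ for all $i$.

The function $\xi_v$ is nondecreasing and homogeneous of degree one in $v$. Therefore $|\log(W_s\hat D)-\log(1+\zeta_n)|\le Cy$. Since $1+\zeta_n\ge c$, the lemma follows. ∎

We next construct the alternatives for the lower bounds. Let $I$ be separating and $A=\{w_I>0\}$. Take a smooth nonnegative partition of unity $(\chi_Q)_{Q\in\mathcal Q_t}$ on $\mathbf S$, with $\chi_Q=0$ on $\mathbf S\setminus Q$ and derivatives of order $k$ bounded by $C_kt^{-k}$. Products of one-dimensional partitions provide one. Let $u_t$ be the sum of the $\chi_Q$ with $|Q\cap A|\ge|Q|/2$. By (13),

$$0\le u_t\le1,\qquad \|u_t\|_\alpha\le Ct^{-\alpha},\qquad \int|u_t-1_A|\le C\omega_I(t)\to0. \tag{15}$$

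For a positive density $f_0\in C^\infty(\mathbf S)$ and $0<\eta\le1$, put

$$\tau_t=\eta t^\alpha,\qquad f_t=\frac{f_0(1+\tau_tu_t)}{1+\tau_t\int u_tf_0}.$$

Write $P_t$ and $P_0$ for the laws of the data, and $\mathcal L_{t,n}$ for their likelihood ratio at sample size $n$.

**LEMMA 6.2.** *The following hold with constants not depending on $\eta$.*

(a) *$\|f_t-f_0\|_\alpha\le C\eta$. As $t\to0$, $\psi_t=(f_t-f_0)/\tau_t$ converges in $L_2(\mathbf R^d)$ to $\psi=f_0(1_A-\int_Af_0)$, and $\|\psi\|>0$.*

(b) *For $n\le n'$,*

$$E_0\mathcal L_{t,n}\mathcal L_{t',n'}\le\exp\{Cn\tau_t\tau_{t'}(\omega_I(t)\omega_I(t'))^{1/2}\}.$$

(c) *There is a constant $C_1$ such that, for every choice of $n=n(t)\to\infty$ with $\tau_t=O(e_n)$, we have $E_t\mathrm{ISE}_n^*\le C_1e_n^2$ for all sufficiently small $t$.*

*Proof.* (a) We have $\psi_t=f_0(u_t-\int u_tf_0)/(1+\tau_t\int u_tf_0)$, so (15) applies. Also $|\psi|$ is bounded away from zero on $\mathbf S$.

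(b) With $G_i$ computed under $f_0$, one observation from sample $i$ has likelihood ratio

$$1+\frac{\tau_t(u_t-G_i(u_t))}{1+\tau_tG_i(u_t)}.$$

The function $1_A$ is constant $G_i$-almost surely, so by (15) this ratio has variance at most $C\tau_t^2\omega_I(t)$. Apply the Cauchy–Schwarz inequality to the covariance for each of the $n$ common observations. The remaining factors have mean one.

(c) Take $h=e_n^{1/r}\in H_n$. Since $f_0/2\le f_t\le2f_0$, the pseudo-estimate has integrated variance at most $C/(nh^d)=Ce_n^2$. Its bias has norm at most

$$\|K_h*f_0-f_0\|+\tau_t\|K_h*\psi_t-\psi_t\|\le Ce_n+o(\tau_t),$$

because $\psi_t$ converges in $L_2$ and $h\to0$. ∎

*Proof of Theorem 3.1.* For the upper bound, take $N=n$ in Lemma 6.1 and integrate over $x$. The term $E\zeta_n^2$ is absorbed because $\omega$ is bounded.

For the lower bound, let $t$ be the largest element of $\mathbf T$ with $nt^{2\alpha}\omega(t)\le1$. Then $t\to0$ and $\rho_n^2\le2(2t)^{2\alpha}$. By Proposition 2.1, for large $n$ a cut $I$ attaining $\omega(t)$ is separating. Take $f_0=1$, and fix $\eta$ so small that $f_t\in\mathcal G_\alpha(M)$. For $i\in I$,

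$$\log\frac{W_i(f_t)}{W_i(f_0)}=\log\frac{1+\tau_tG_i(u_t)}{1+\tau_t\int u_t}=\tau_t\{1-|A|+o(1)\}\ge c\rho_n.$$

Lemma 6.2(b) gives $E_0\mathcal L_{t,n}^2\le C$, so $P_t(\mathcal E)^2\le CP_0(\mathcal E)$ for every event $\mathcal E$ determined by the data. Every test between $f_0$ and $f_t$ therefore has an error probability bounded away from zero. The lower bound follows. ∎

*Proof of Proposition 4.1.* The decomposition below is the classical one of Stone (1984) and Marron and Härdle (1986). For the use of exponential inequalities in this setting, see Lerasle, Magalhães, and Reynaud-Bouret (2015).

We need the following consequence of the inequalities of Giné, Latała, and Zinn (2000) and Houdré and Reynaud-Bouret (2003). Let $X_1,\dots,X_n$ be independent. Suppose that each $U_{kl}(X_k,X_l)$ is bounded in absolute value by $A_0$ and, given either argument, has mean zero and second moment at most $\sigma^2$. Then, for $x\ge1$ and a universal $C$,

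$$P\Big\{\Big|\sum_{k\ne l}U_{kl}\Big|>Cx^2(n\sigma+A_0)\Big\}\le Ce^{-x}. \tag{16}$$

Fix $h\in H_n$ and $v$ with $\max_i|\log(v_i/W_i)|\le1$. Define the measures

$$Y_k=\xi_v(X_k)\delta_{X_k},\qquad\mu_k=EY_k,\qquad Z_k=Y_k-\mu_k,\qquad\nu=n^{-1}\sum_kZ_k.$$

The $\mu_k$ have bounded densities, whose average is $\bar f_v=f\xi_v/\xi_W$. Put $\beta=K_h*\bar f_v-\bar f_v$ and $R(v,h)=E\|\hat f_{v,h}-\bar f_v\|^2$. Since $\xi_v\bar f_v$ is bounded above and below on $\mathbf S$,

$$R(v,h)=\|\beta\|^2+\frac1n\int\pi\,\{K_h^2*(\xi_v\bar f_v)\}+O(n^{-1})\asymp\|\beta\|^2+\frac1{nh^d}. \tag{17}$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$, and put $\Gamma(\mu,\mu')=\iint\pi(y)K_h(y-y')\,\mu(dy)\mu'(dy')$. Expansion gives

$$\|\hat f_{v,h}-\bar f_v\|^2=\|\beta\|^2+2\langle\beta,K_h*\nu\rangle+\frac1{n^2}\sum_{k,l}\langle K_h*Z_k,K_h*Z_l\rangle,$$

$$\mathrm{CV}(v,h)=\|\hat f_{v,h}-\bar f_v\|^2+\Theta_v-2\int\pi\beta\,d\nu-\frac2{n^2}\sum_{k\ne l}\Gamma(Z_k,Z_l)+O(n^{-1}).$$

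Here $\Theta_v=-\|\bar f_v\|^2-2\int\pi\bar f_v\,d\nu$ does not depend on $h$. The last remainder equals $2n^{-2}\sum_k\{\Gamma(\mu_k,Y_k)+\Gamma(Z_k,\mu_k)\}$, whose summands are bounded.

Outside an event of probability $Ce^{-x}$, the random terms obey the following bounds.

1. Each of the two linear terms containing $\beta$ has the form $\int\varphi\,d\nu$, with $|\varphi|\le C$ and $\int\varphi^2\le C\|\beta\|^2$. Bernstein's inequality bounds it by $C\{\|\beta\|(x/n)^{1/2}+x/n\}$.

2. Since $\|K_h*Z_k\|^2\le Ch^{-d}$, Hoeffding's inequality shows that $n^{-2}\sum_k\|K_h*Z_k\|^2$ is within $Cx^{1/2}n^{-3/2}h^{-d}$ of its mean.

3. The off-diagonal summands are doubly centered versions of functions bounded by $Ch^{-d}1_{[|X_k-X_l|\le Ch]}$. So (16) applies with $A_0,\sigma^2\le Ch^{-d}$. The two normalized sums are at most $Cx^2(n^{-1}h^{-d/2}+n^{-2}h^{-d})$.

By (17) and $h^d\ge1/n$, each bound is at most $Cx^2h^{d/2}R(v,h)$.

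Since $K$ is Hölder continuous, there is a grid of pairs $(v,h)$, of size polynomial in $n$, such that moving to the nearest grid point changes $\|\hat f_{v,h}-\bar f_v\|^2$, $\mathrm{CV}$, $\Theta_v$ and $R$ by at most $n^{-2}$, whatever the data. Take $x$ to be a large multiple of $\log n$, and recall that $R\ge c/n$. With probability at least $1-Cn^{-2}$, for all $(v,h)$,

$$\big|\|\hat f_{v,h}-\bar f_v\|^2-R(v,h)\big|+\big|\mathrm{CV}(v,h)-\Theta_v-R(v,h)\big|\le Cn^{-\varepsilon/3}R(v,h). \tag{18}$$

On this event, both $\|\hat f_{v,h(v)}-\bar f_v\|$ and $\inf_h\|\hat f_{v,h}-\bar f_v\|$ equal $\{1+O(n^{-\varepsilon/3})\}\inf_hR(v,h)^{1/2}$. In particular,

$$\mathrm{ISE}_n^*=\{1+O(n^{-\varepsilon/3})\}\inf_hR(W,h). \tag{19}$$

Finally, $|\xi_v-\xi_W|\le C\Delta(v)$. This gives $\|\bar f_v-f\|\le C\Delta(v)$ and, since $nh^d\ge1$, $E\|\hat f_{v,h}-\hat f_{W,h}\|^2\le C\Delta(v)^2$. By Minkowski's inequality,

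$$|R(v,h)^{1/2}-R(W,h)^{1/2}|\le C\Delta(v).$$

Both assertions now follow from the triangle inequality. ∎

*Proof of Lemma 3.1.* Choose $\varphi\in C_c^\infty(B)$ with $\int fL\varphi\ne0$. Taylor expansion of $\varphi$ gives

$$\int(K_h*f-f)\varphi=h^r\Big\{\int fL\varphi+o(1)\Big\}.$$

Since $\pi\ge c$ on $B$, it follows that $\|K_h*f-f\|\ge ch^r$ for small $h$. By (17), $R(W,h)\ge c\{h^{2r}+(nh^d)^{-1}\}\ge ce_n^2$. For smooth $f$, the choice $h=e_n^{1/r}$ gives $R(W,h)\le Ce_n^2$. Apply (19) and the Borel–Cantelli lemma. ∎

*Proof of sufficiency in Theorems 4.1 and 4.2.* By (9) and Lemma 3.1, it suffices to prove $\Delta(\hat W_{n,t_n})/e_n\to0$ in the appropriate mode. For (11), it suffices to bound the upper limit of this ratio almost surely by a constant.

For $0<\eta\le1$, let $t_n(\eta)$ be the largest $t\in\mathbf T$ with $t^\alpha\le\eta e_n$. For $t\le1/4$, the integers $n$ with $t_n(\eta)=t$ form a block on which $t^\alpha\le\eta e_n<(2t)^\alpha$. If $N$ is the first integer of the block and $n$ is any of its members, then

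$$\frac1{N\omega(t)}=\frac{e_N^{2+d/r}}{\omega(t)}\le\frac{C\eta^{-d/r}e_n^2}{\Lambda(t)}.$$

Apply Lemma 6.1 with $x=\theta\Lambda(t)\ge1$. Outside an event of probability $Ce^{-\theta\Lambda(t)}$,

$$\Delta(\hat W_{n,t})\le C\{\eta+(\theta\eta^{-d/r})^{1/2}\}e_n+C|\zeta_n|\quad\text{throughout the block.} \tag{20}$$

The constants do not depend on $\eta$ or $\theta$.

If $\Sigma(\theta)<\infty$ for some $\theta$, use $t_n=t_n(1)$. The Borel–Cantelli lemma gives (11).

For the other two assertions, put $\eta_j=1/j$ and $\theta_j=j^{-2-d/r}$, so that the braces in (20) equal $2/j$. Use $t_n=t_n(\eta_j)$ for $N_j\le n<N_{j+1}$, where the increasing integers $N_j$ are chosen as follows.

Under Theorem 4.1(i), require $\theta_j\Lambda(t)\ge j$ for all $t\le t_{N_j}(\eta_j)$. Then (20) gives convergence in probability.

Under the hypothesis of Theorem 4.2(b), require that the sum of $e^{-\theta_j\Lambda(t)}$ over $t\le t_{N_j}(\eta_j)$ be at most $e^{-j}$. The exceptional probabilities are then summable over all the blocks used, and the convergence is almost sure. ∎

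*Proof of necessity in Theorems 4.1 and 4.2.* Clearly (ii) implies (iii), and so does (11). Assume therefore that $\tilde f_n$ satisfies (iii). We combine a category argument with a change of measure of the kind used by Brown and Low (1996).

*Step 1: uniformity on a ball.* Let $\mathcal Y$ be the closure, in $\|\cdot\|_\alpha$, of the $C^\infty$ functions on $\mathbf S$ with integral one. The set $\mathcal X=\mathcal Y\cap\mathcal F_\alpha$ is open in $\mathcal Y$. It is nonempty, since it contains suitable polynomial perturbations of the uniform density. Hence it is a Baire space. By (iii), it is the union over large integers $N$ of the sets

$$\mathcal X_N=\big\{f\in\mathcal X:\ P_f\{\mathrm{ISE}(\tilde f_n)>N\,\mathrm{ISE}_n^*\}\le\tfrac14\ \text{ for all }n\ge N\big\}.$$

For fixed $n$ and fixed data, the likelihood and both errors are continuous in $f$. By Fatou's lemma the displayed probability is lower semicontinuous, so $\mathcal X_N$ is closed in $\mathcal X$. Some $\mathcal X_N$ therefore contains a ball of $\mathcal Y$, and we may take its center $f_0$ to be $C^\infty$.

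By (iii) at $f_0$ and Lemma 3.1, there is a constant $C_2$ such that the events

$$\mathcal E_n=\{\|\tilde f_n-f_0\|>C_2e_n\}$$

satisfy $P_0(\mathcal E_n)\to0$. Under (11), we can choose $C_2$ so that

$$P_0\Big(\bigcup_{n\ge k}\mathcal E_n\Big)\to0\quad\text{as }k\to\infty. \tag{21}$$

*Step 2: the alternatives.* Let $I$ be a separating cut. By Lemma 6.2(a), we can fix $\eta$ so that every $f_t$ lies in $\mathcal X_N$. Choose $J$ with

$$J\|\psi\|/2>C_2+(2NC_1)^{1/2},$$

and let $n(t)$ be the least $n$ with $Je_n\le\tau_t$. Then $Je_{n(t)}/\tau_t\to1$.

Let $t$ be small and $n=n(t)$. By Lemma 6.2(c) and Markov's inequality, $P_t\{\mathrm{ISE}_n^*\le2C_1e_n^2\}\ge1/2$. Since $f_t\in\mathcal X_N$, we have $\|\tilde f_n-f_t\|\le(2NC_1)^{1/2}e_n$ with $P_t$-probability at least $1/4$. Also $\|f_t-f_0\|\ge J\|\psi\|e_n/2$. Hence

$$P_t(\mathcal E_{n(t)})\ge\tfrac14\quad\text{for all small }t. \tag{22}$$

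Put $\Lambda_I(t)=\omega_I(t)/t^{\alpha d/r}$ and $\mathcal L_t=\mathcal L_{t,n(t)}$. Since $n(t)\asymp t^{-\alpha(2+d/r)}$, we have $n(t)\tau_t^2\omega_I(t)\le C\Lambda_I(t)$. So, with $y_t=C_3\Lambda_I(t)$ for a suitable constant $C_3$, Lemma 6.2(b) gives

$$E_0\mathcal L_t\mathcal L_{t'}\le\exp\{\kappa_{tt'}(y_ty_{t'})^{1/2}\},\qquad \kappa_{tt'}=\Big(\frac{\min\{n(t),n(t')\}}{\max\{n(t),n(t')\}}\Big)^{1/2}. \tag{23}$$

Here $\kappa_{tt'}\le1$. Because the scales are dyadic, $\sum_{t'}\kappa_{tt'}\le C$ for every $t$.

*Step 3: Theorem 4.1.* If (i) fails, some $\Lambda_I$ is bounded along a sequence $t\to0$. This cut is separating by Proposition 2.1. Along the sequence, (22), (23) and the Cauchy–Schwarz inequality give

$$\tfrac14\le e^{y_t/2}P_0(\mathcal E_{n(t)})^{1/2}\to0,$$

a contradiction.

*Step 4: Theorem 4.2(a).* Suppose that (11) holds and that $\Sigma(\theta)=\infty$ for all $\theta$. There are finitely many cuts and the series are monotone in $\theta$, so a single cut $I$ satisfies $\sum_te^{-\theta\Lambda_I(t)}=\infty$ for all $\theta$. This cut is separating by Proposition 2.1. We mix the alternatives over scales; the resulting iterated logarithm is akin to the one found by Farrell (1964) in sequential testing.

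Put $p_t=e^{-2y_t}$. Given a small $t_0\in\mathbf T$, choose a finite set $F\subset\mathbf T\cap(0,t_0]$ with $\sigma=\sum_{t\in F}p_t\ge1$. Let $\bar{\mathcal L}=\sigma^{-1}\sum_{t\in F}p_t\mathcal L_t$.

Consider a pair with $y_t\le y_{t'}$. If $\kappa_{tt'}y_{t'}\le1$, then (23) gives $p_tp_{t'}E_0\mathcal L_t\mathcal L_{t'}\le3p_tp_{t'}$. Otherwise,

$$p_tp_{t'}E_0\mathcal L_t\mathcal L_{t'}\le p_te^{-y_{t'}}\le p_te^{-1/\kappa_{tt'}}\le p_t\kappa_{tt'}.$$

Summing over all pairs gives $E_0\bar{\mathcal L}^2\le3+C/\sigma$, which is bounded uniformly in $t_0$. By (22),

$$\frac14\le\frac1\sigma\sum_{t\in F}p_tE_0\big[\mathcal L_t1_{\mathcal E_{n(t)}}\big]\le(E_0\bar{\mathcal L}^2)^{1/2}\,P_0\Big(\bigcup_{n\ge n(t_0)}\mathcal E_n\Big)^{1/2}.$$

Letting $t_0\to0$ contradicts (21). ∎

*Proof of Corollary 4.1.* Suppose that $\alpha d>r$. Since $t_n\asymp e_n^{d/r}\log^2n$, we have $t_n^\alpha=o(e_n)$. Proposition 2.1 gives

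$$\frac{\log n}{n\omega(t_n)}\le\frac{Ce_n^2}{\log n}.$$

Lemma 6.1 with $N=n$ and $x=2\log n$ shows that $\Delta(\hat W_{n,t_n})=o(e_n)$ with probability one. Now apply (9) and Lemma 3.1.

For the two half cubes, $\omega(t)\le Ct$. Thus $\Lambda$ is bounded when $\alpha d\le r$, and Theorem 4.1 applies. ∎

## REFERENCES

Borrajo, M. I., González-Manteiga, W., and Martínez-Miranda, M. D. (2017). Bandwidth selection for kernel density estimation with length-biased data. *J. Nonparametr. Statist.* **29** 636–668.

Brown, L. D., and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

Chen, X., and Gao, W. Y. (2025). Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

Efromovich, S. (2004). Density estimation for biased data. *Ann. Statist.* **32** 1137–1161.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* **35** 36–72.

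Gill, R. D., Vardi, Y., and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* **16** 1069–1112.

Giné, E., Latała, R., and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, pp. 13–38. Birkhäuser, Boston.

Hall, P. (1983). Large sample optimality of least squares cross-validation in density estimation. *Ann. Statist.* **11** 1156–1174.

Houdré, C., and Reynaud-Bouret, P. (2003). Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications*, pp. 55–69. Birkhäuser, Basel.

Jones, M. C. (1991). Kernel density estimation for length biased data. *Biometrika* **78** 511–519.

Kleinberg, J., Saberi, A., Tan, X., and Velegkas, G. (2026). Learning distributions from multiple data providers. arXiv:2607.24732.

Lerasle, M., Magalhães, N., and Reynaud-Bouret, P. (2015). Optimal kernel selection for density estimation. arXiv:1511.02112.

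Marron, J. S., and Härdle, W. (1986). Random approximations to some measures of accuracy in nonparametric curve estimation. *J. Multivariate Anal.* **20** 91–113.

McCrary, J. (2008). Manipulation of the running variable in the regression discontinuity design: A density test. *J. Econometrics* **142** 698–714.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

Vardi, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.* **13** 178–205.

Wu, C. O. (1997). A cross-validation bandwidth choice for kernel density estimates with selection biased data. *J. Multivariate Anal.* **61** 38–60.

Xi, E., Marks, S. M., Fialoke, S., and Patel, A. J. (2018). Sparse sampling of water density fluctuations near liquid-vapor coexistence. arXiv:1803.05279.
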